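\documentclass[11pt,letterpaper]{article}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\wt}{\textnormal{wt}}
\newcommand{\ex}{\textnormal{ex}}
\newcommand{\sys}{\textnormal{sys}}
\newcommand{\eps}{\varepsilon}

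\begin{document}

\title{\textbf{Weight Hierarchy Bounds on \\ Concurrent Data Recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the service rate region of a linear storage scheme by the generalized Hamming weights $d_t^\perp$ of the dual code. For systematic schemes of rate at most $1/2$, we show that the First Dual Distance Bound of Alfarano, Ravagnani, and Soljanin holds with $d^\perp$ replaced by $\max_t d_t^\perp/t$. We give versions for all rates and for non-systematic schemes, and we also strengthen the Second Dual Distance Bound. Over large fields, we determine exactly which integer request vectors are served by some code with given length, dimension, and lower bounds on the $d_t^\perp$. Finally, consider codes over arbitrary finite fields with length $n$, rate tending to $\rho\in(0,1)$, and Singleton defect at most $s$, where $s\to\infty$ and $s=o(\sqrt{n/\ln n})$. The largest request rate that such a code can offer to each object separately is $(1+o(1))\,s/\ln\frac1{1-\rho}$.
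\end{abstract}

\bigskip

\section{Introduction}

Redundancy serves two purposes in a storage system. It protects the data against failures, and it lets users reach a popular object through several groups of servers. The two purposes compete. In a code with very good erasure protection, few small groups of symbols are dependent, so most alternative ways to read an object occupy many servers.

The \emph{service rate region} \cite{allerton,survey} measures the second benefit. Suppose that $k$ objects are encoded by a $k\times n$ matrix $G$ and stored on $n$ servers of unit capacity. The region $\Lambda(G)$ consists of the request rates $(\lambda_1,\dots,\lambda_k)$ that can be split among recovery sets without overloading a server. It has been studied for MDS codes \cite{allerton,survey,lymds,oval}, Reed--Muller codes \cite{lyrm}, and Hamming codes \cite{hamming}, among others.

For general codes, Alfarano, Ravagnani, and Soljanin \cite{ars} proved the First Dual Distance Bound: if $G$ is systematic with dual distance $d^\perp$, then every $\lambda\in\Lambda(G)$ satisfies
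\begin{equation}\label{eq:first}
\sum_{i=1}^k\Bigl(\min\{\lambda_i,1\}+(d^\perp-1)\max\{0,\lambda_i-1\}\Bigr)\le n.
\end{equation}
Their Second Dual Distance Bound applies to any $G$ and counts the smallest recovery sets. Further outer bounds appear in \cite{polytope}. Ly and Soljanin \cite{lydesign} and Yadav, Choudhary, and Bhaintwal \cite{ycb} extend the use of $d^\perp$ to non-systematic matrices and obtain cases of equality from designs. All bounds based on $d^\perp$ can be spoiled by one dual codeword of small weight, and \cite{ycb} asks for tighter bounds that use more of the structure of the code.
\\[0.5ex]
\textbf{Our contribution.}
We replace $d^\perp$ by the weight hierarchy $d_1^\perp,\dots,d_{n-k}^\perp$ of the dual code, and we show to what extent the resulting bounds are optimal. The starting point is that every feasible allocation is an average of linearly independent sets of recovery vectors. The outer bounds hold over every finite field, while the constructions use large fields.
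\begin{enumerate}[leftmargin=*]
\item Theorem~\ref{thm:main} gives, for each $d_t^\perp$, one inequality for systematic matrices and one for arbitrary matrices. The first of these is \eqref{eq:first} when $t=1$. For systematic $G$ with $n\ge 2k$, it shows that \eqref{eq:first} holds with $\max_t d_t^\perp/t$ in place of $d^\perp$. The gain over the bounds of \cite{ars,lydesign,ycb} can be an unbounded factor (Example~\ref{ex:gap}). Theorem~\ref{thm:second} strengthens the Second Dual Distance Bound.
\item Theorem~\ref{thm:exact} is a necessary and sufficient condition for an integer request vector to be served by some $k\times n$ matrix, or by some systematic one, with given lower bounds on all the $d_t^\perp$. On integer points, no outer bound that uses only these data and holds over all fields can exclude more.
\item Theorem~\ref{thm:flex} bounds the hierarchy of a systematic code in which any one object can rise to rate $1+\tau\ge2$ over a fixed background load. Theorem~\ref{thm:flexsharp} shows that a single code nearly attains this bound for all $t$, if the background load is bounded away from~$1$ and $n-k$ is at least a large multiple of $\tau^2\ln n$. Together with a bound for arbitrary matrices, this gives the trade-off between Singleton defect and service rate stated in the abstract, for $s\to\infty$ and $s=o(\sqrt{n/\ln n})$ (Corollary~\ref{cor:tradeoff}).
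\end{enumerate}

Several of our tools come from the theory of locally recoverable codes. Growing a set of small rank one recovery set at a time, and choosing generic coefficients on given supports, are standard there \cite{ghsy,wz,tbf}. Generalized weights of the dual code are used in \cite{plk,bk}. Those works assume recovery sets of bounded size, whereas we allow fractional allocations on overlapping sets of any size.

Sec.~\ref{sec:prelim} fixes the notation, and Sec.~\ref{sec:indep} decomposes allocations. Sec.~\ref{sec:main} contains the results in items 1 and 2, and Sec.~\ref{sec:flex} those in item 3. Sec.~\ref{sec:concl} lists what remains open.

\section{Coded Systems and Dual Weights}\label{sec:prelim}

We recall the model in a form that keeps track of the coefficients used for recovery.

\begin{notation}
We fix integers $n>k\ge2$ and write $[n]=\{1,\dots,n\}$. The matrix $G\in\F_q^{k\times n}$ has rank $k$ and no zero column. It is \textbf{systematic} if it begins with the identity matrix. The code $\mC$ generated by $G$ has minimum distance $d$ and \textbf{Singleton defect} $n-k+1-d$. The standard bases in dimensions $k$ and $n$ are $e_1,\dots,e_k$ and $f_1,\dots,f_n$. A vector $x$ has support $\sigma(x)$ and weight $\wt(x)$. For a set $B$ of vectors, $\wt(B):=\sum_{x\in B}\wt(x)$.
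\end{notation}

\begin{definition}
The \textbf{recovery vectors} for the $i$th object are the elements of
$$X_i:=\{x\in\F_q^n \mid Gx^\top=e_i^\top\}.$$
These sets are distinct cosets of $\mC^\perp$, and we denote their union by $X$. An \textbf{allocation} is a family $(\alpha_x)_{x\in X}$ of non-negative reals with
\begin{equation}\label{eq:load}
\sum_{x\,:\,j\in\sigma(x)}\alpha_x\le1\qquad\text{for all } j\in[n].
\end{equation}
It \textbf{serves} the vector $\lambda$ with $\lambda_i=\sum_{x\in X_i}\alpha_x$. The \textbf{service rate region} $\Lambda(G)$ is the set of vectors served by some allocation.
\end{definition}

A set of servers recovers the $i$th object exactly when it contains the support of some $x\in X_i$. Hence $\Lambda(G)$ is the region $\Lambda(\mathcal R^{\textnormal{all}},1)$ of \cite{ars}, and our outer bounds apply to every recovery $G$-system in the sense of that paper.

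\begin{notation}
The \textbf{excess} of $\lambda\in\R_{\ge0}^k$ is $\ex(\lambda):=\sum_{i}\max\{0,\lambda_i-1\}$. For a code $\mD$ and $S\subseteq[n]$, let $\mD(S)$ be the subcode of words with support in $S$. We put $\nu(S):=\dim\mC^\perp(S)$, so that the columns of $G$ indexed by $S$ have rank $|S|-\nu(S)$. The \textbf{generalized Hamming weights} \cite{wei} of $\mC^\perp$ are
$$d_t^\perp:=\min\{|S| \mid \nu(S)\ge t\},\qquad 1\le t\le n-k.$$
In particular $d_1^\perp=d^\perp$.
\end{notation}

The hierarchy determines the minimum distance, by the following standard fact.

\begin{lemma}\label{lem:defect}
We have $d_t^\perp\le k+t$, with equality if and only if the Singleton defect is less than $t$.
\end{lemma}
\begin{proof}
The inequality follows from $\nu(S)\ge|S|-k$. It is strict if and only if some $k+t-1$ columns have rank less than $k$, that is, if and only if $n-d\ge k+t-1$.
\end{proof}

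\section{Independent Recovery Vectors}\label{sec:indep}

In this section we write allocations as averages of linearly independent sets. We first show that a systematic server may always give priority to its own object. For MDS codes this is the greedy allocation of \cite{lymds}; see also \cite{survey}.

\begin{lemma}\label{lem:direct}
If $G$ is systematic, then every $\lambda\in\Lambda(G)$ is served by an allocation with $\alpha_{f_i}=\min\{\lambda_i,1\}$ for all $i\in[k]$.
\end{lemma}
\begin{proof}
Among the allocations serving $\lambda$, take one that maximizes $\sum_{i\le k}\alpha_{f_i}$. Suppose that $\alpha_{f_i}<\min\{\lambda_i,1\}$. Then $\alpha_y>0$ for some $y\in X_i\setminus\{f_i\}$. If $y_i\ne0$, or if \eqref{eq:load} is strict at $i$, we can move a small rate from $y$ to $f_i$, against maximality.

Otherwise there is $x\notin\{f_i,y\}$ with $\alpha_x>0$ and $x_i\neq0$. The vector $x':=x+x_i(y-f_i)$ recovers the same object as $x$, and $\sigma(x')\subseteq(\sigma(x)\cup\sigma(y))\setminus\{i\}$. Move the same small rate from $x$ to $x'$ and from $y$ to $f_i$. No load increases. Since neither $x$ nor $y$ is among $f_1,\dots,f_k$, this again contradicts maximality.
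\end{proof}

A family of sets is \textbf{laminar} if any two members are nested or disjoint. A \textbf{rounding} of a real number $y$ is a random variable with values in $\{\lfloor y\rfloor,\lceil y\rceil\}$ and mean $y$. We abbreviate $\alpha(Z)=\sum_{x\in Z}\alpha_x$.

\begin{lemma}\label{lem:round}
Let $(v_x)_{x\in Y}$ be a finite family of nonzero vectors in $\F_q^m$. Let $\alpha\in\R_{\ge0}^Y$ satisfy $\alpha(\{x \mid j\in\sigma(v_x)\})\le1$ for all $j\in[m]$, and let $\mL$ be a laminar family of subsets of $Y$. There is a random set $B\subseteq Y$ with $\Pr[x\in B]=\alpha_x$ for all $x$, such that $(v_x)_{x\in B}$ is always linearly independent and $|B\cap L|$ is a rounding of $\alpha(L)$ for all $L\in\mL$.
\end{lemma}
\begin{proof}
For $Z\subseteq Y$, let $r(Z)$ be the dimension of the code spanned by $(v_x)_{x\in Z}$. An information set of this code has $r(Z)$ coordinates and meets $\sigma(v_x)$ for every $x\in Z$. Summing the constraints over these coordinates gives $\alpha(Z)\le r(Z)$. Thus $\alpha$ lies in the polytope of all $\xi\in\R^Y_{\ge0}$ with
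$$\xi(Z)\le r(Z)\quad(Z\subseteq Y),\qquad \lfloor\alpha(L)\rfloor\le\xi(L)\le\lceil\alpha(L)\rceil\quad(L\in\mL).$$

This polytope has integer vertices, by Edmonds' argument for matroid intersection \cite{edmonds}, which we recall. At a vertex $\xi$, the sets with $\xi(Z)=r(Z)$ are closed under union and intersection, because $r$ is submodular. Their indicator vectors are therefore spanned by those of a maximal chain among them. So $\xi$ is the unique solution of a system with integer right-hand side, whose rows are unit vectors and indicator vectors from two laminar families. The incidence matrix of a union of two laminar families is totally unimodular \cite[Theorem~41.11]{schrijver}, and unit rows preserve this property. Hence $\xi$ is integral.

The integer points of the polytope are indicator vectors of independent subfamilies. Writing $\alpha$ as a convex combination of vertices gives the distribution of $B$.
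\end{proof}

\begin{definition}
The \textbf{type} of $B\subseteq X$ is the vector $(|B\cap X_1|,\dots,|B\cap X_k|)$. We write $\ex(B)$ for the excess of the type of $B$.
\end{definition}

\begin{proposition}\label{prop:decomp}
For every $\lambda\in\Lambda(G)$ there is a random linearly independent set $B\subseteq X$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\Ex[\wt(B)]\le n$.
\item $|B\cap X_i|$ is a rounding of $\lambda_i$ for all $i$, and $\ex(B)$ is a rounding of $\ex(\lambda)$.
\item If $G$ is systematic, then $B$ always contains every $f_i$ with $\lambda_i\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\alpha$ serve $\lambda$, chosen as in Lemma~\ref{lem:direct} if $G$ is systematic. Put $I=\{i\mid\lambda_i>1\}$ and $X_I=\bigcup_{i\in I}X_i$. Apply Lemma~\ref{lem:round} with $Y=X$, $v_x=x$, and $\mL=\{X_1,\dots,X_k,X_I\}$. Summing \eqref{eq:load} over $j$, as in the Total Capacity Bound of \cite{ars}, gives (i). We have $|B\cap X_i|\ge1$ for $i\in I$ and $|B\cap X_i|\le1$ for $i\notin I$. Hence $\ex(B)=|B\cap X_I|-|I|$, which gives (ii). Finally, (iii) holds because $\alpha_{f_i}=1$.
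\end{proof}

Independence is what links recovery vectors to the weight hierarchy.

\begin{lemma}\label{lem:weight}
If $B\subseteq X$ is linearly independent and $\ex(B)=t\ge1$, then $t\le n-k$ and $\wt(B)\ge d_t^\perp$.
\end{lemma}
\begin{proof}
In each nonempty $B\cap X_i$, subtract one element from all the others. This produces $t$ linearly independent words of $\mC^\perp$ with supports in $\bigcup_{x\in B}\sigma(x)$.
\end{proof}

\section{A Weight Hierarchy Bound}\label{sec:main}

We now use Proposition~\ref{prop:decomp} to strengthen both bounds of \cite{ars}. We then show that, at integer points, it captures everything that lower bounds on the hierarchy can imply.

\subsection{Beyond the First Dual Distance Bound}

\begin{theorem}[Weight Hierarchy Bound]\label{thm:main}
Let $\lambda\in\Lambda(G)$ and $1\le t\le n-k$.
\begin{enumerate}[label=(\alph*)]
\item If $G$ is systematic, then
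\begin{equation}\label{eq:main}
\sum_{i=1}^k\min\{\lambda_i,1\}+(d_t^\perp-t)\,\min\Bigl\{\frac{\ex(\lambda)}{t},\ \ex(\lambda)-t+1\Bigr\}\le n.
\end{equation}
\item For arbitrary $G$, we have $\ex(\lambda)\le\min\{n-k,\ (t+1)\,n/d_t^\perp\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $B$ be as in Proposition~\ref{prop:decomp}. Write $E=\ex(\lambda)$ and $N=\ex(B)$.

(a) Let $B'$ be the union of the sets $(B\cap X_i)\setminus\{f_i\}$ over all $i$ with $\lambda_i>1$. Then $|B'|=N$ and
\begin{equation}\label{eq:cold}
\Ex[\wt(B\setminus B')]\ge\Ex\,|B\setminus B'|=\sum_{i=1}^k\min\{\lambda_i,1\}.
\end{equation}
Take any $t$ elements of $B'$, and add the at most $t$ vectors $f_i$ of the objects they recover. The result is a subset of $B$ of excess $t$. By Lemma~\ref{lem:weight}, the $t$ elements have total weight at least $d_t^\perp-t$. Averaging over the choices gives
$$\wt(B')\ge(d_t^\perp-t)\,N/t\qquad\text{whenever } N\ge t.$$
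If $E\ge t$, then always $N\ge t$, and so $\Ex[\wt(B')]\ge(d_t^\perp-t)E/t$. If $t-1<E<t$, then $N=t$ with probability $E-t+1$, and so $\Ex[\wt(B')]\ge(d_t^\perp-t)(E-t+1)$. The last inequality is trivial for $E\le t-1$. Adding \eqref{eq:cold} and using $\Ex[\wt(B)]\le n$ proves \eqref{eq:main}.

(b) Lemma~\ref{lem:weight} gives $N\le n-k$, hence $E\le n-k$. Since $d_t^\perp\le n$, for the other bound we may assume $E\ge t$, so that always $N\ge t$.

Fix an outcome $B$. For each $i$ with $|B\cap X_i|\ge2$, let $y_i$ be an element of least weight of $B\cap X_i$ and let $B_i$ be the set of the other elements. Place the $N$ elements of the sets $B_i$ around a cycle, with each $B_i$ in consecutive positions. To each of the $N$ arcs of length $t$, add the vectors $y_i$ for which the arc meets $B_i$. Each resulting set has excess $t$, hence weight at least $d_t^\perp$. An element of $B_i$ is used $t$ times, and $y_i$ is used at most $|B_i|+t-1$ times. Since $|B_i|\,\wt(y_i)\le\wt(B_i)$, we get
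$$N d_t^\perp\le\sum_i\Bigl((t+1)\wt(B_i)+(t-1)\wt(y_i)\Bigr)\le(t+1)\,\wt(B).$$
Taking expectations concludes the proof.
\end{proof}

For $t=1$, inequality \eqref{eq:main} is \eqref{eq:first}. When the rate is at most $1/2$, every $t$ gives a polytope of the same form.

\begin{corollary}\label{cor:linear}
Let $G$ be systematic with $n\ge2k$ and Singleton defect $s$. Then every $\lambda\in\Lambda(G)$ satisfies
$$\sum_{i=1}^k\Bigl(\min\{\lambda_i,1\}+c\cdot\max\{0,\lambda_i-1\}\Bigr)\le n,$$
both for $c=\max_t d_t^\perp/t-1$ and for $c=k/(s+1)$.
\end{corollary}
\begin{proof}
Let $c=(d_t^\perp-t)/t$. If $\ex(\lambda)\ge t$, the claim is \eqref{eq:main}. Otherwise the left-hand side is at most $k+(d_t^\perp-t)\le2k$. For $s<n-k$, the choice $t=s+1$ gives $c=k/(s+1)$, by Lemma~\ref{lem:defect}. For $s=n-k$ and $c=k/(s+1)$, we have $\ex(\lambda)\le s$, and the left-hand side is again at most $2k$.
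\end{proof}

The case $s=0$ is the bound for MDS codes in \cite{allerton,ars}.

\subsection{Beyond the Second Dual Distance Bound}

The same decomposition lets us replace the number of small recovery sets by their rank.

\begin{notation}
For an integer $0\le u\le n-k+1$, let $W_i(u)$ be the least total weight of $u$ linearly independent elements of $X_i$. We extend $W_i$ to $[0,n-k+1]$ by linear interpolation.
\end{notation}

\begin{theorem}\label{thm:second}
For arbitrary $G$, every $\lambda\in\Lambda(G)$ satisfies $\sum_{i=1}^kW_i(\lambda_i)\le n$.
\end{theorem}
\begin{proof}
With $B$ as in Proposition~\ref{prop:decomp}, we have $\wt(B)\ge\sum_iW_i(|B\cap X_i|)$. As $|B\cap X_i|$ is a rounding of $\lambda_i$, the $i$th term has mean $W_i(\lambda_i)$.
\end{proof}

\begin{remark}
In the notation of \cite{ars}, the set $X_i$ has $\omega_i$ elements of weight $\delta_i^1-1$, and all its other elements have weight at least $\delta_i^2-1$. Hence
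$$W_i(\lambda_i)\ge(\delta_i^2-1)\lambda_i-(\delta_i^2-\delta_i^1)\min\{\lambda_i,\omega_i\}.$$
Since $\min\{\lambda_i,\omega_i\}\le\omega_i\min\{\lambda_i,1\}$, Theorem~\ref{thm:second} implies the Second Dual Distance Bound. Next, put $a_i=\delta_i^1-1$ and $b_i=\max\{a_i,d^\perp-a_i\}$. At most one element of $X_i$ has weight below $b_i$, so $W_i(\lambda_i)\ge a_i+b_i(\lambda_i-1)$. This gives \cite[Theorem~1]{ycb} and the upper bound in \cite[Theorem~1]{lydesign}.
\end{remark}

\subsection{The Exact Bound at Integer Points}

Our converse rests on the standard device of a generic projection.

\begin{lemma}\label{lem:project}
Let $\mD\subseteq\F_q^n$ be a code with no word of weight $1$, and let $y_1,\dots,y_k\in\F_q^n$ be linearly independent modulo $\mD$. Over every large enough extension of $\F_q$ there is a $k\times n$ matrix $G$ with $y_i+\mD\subseteq X_i$ for all $i$, and with
$$\nu(S)=\max\{\dim\mD(S),\,|S|-k\}\qquad\text{for all } S\subseteq[n].$$
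\end{lemma}
\begin{proof}
Extend scalars to a field $\F$, and consider linear maps $\varphi:\F^n/\mD\to\F^k$. A given family of rank $r$ is mapped to a family of rank $\min\{r,k\}$ unless a certain nonzero polynomial in the entries of $\varphi$ vanishes. For large $\F$, one map $\varphi$ therefore has this property for $(y_1,\dots,y_k)$ and for all the families $(f_j)_{j\in S}$. Composing with an automorphism of $\F^k$, we may assume $\varphi(y_i)=e_i$. Let $G$ have columns $\varphi(f_j)$. The formula follows because $(f_j)_{j\in S}$ has rank $|S|-\dim\mD(S)$ modulo $\mD$. It also shows that no column is zero.
\end{proof}

\begin{definition}
A \textbf{pattern} of type $u\in\Z_{\ge0}^k$ is a family of positive integers $w_{i,a}$, indexed by $i\in[k]$ and $1\le a\le u_i$. Its \textbf{size} is the sum of its entries, and its \textbf{excess} is $\ex(u)$. A \textbf{subpattern} is obtained by deleting entries. A pattern is \textbf{systematic} if $w_{i,1}=1$ whenever $u_i\ge1$.
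\end{definition}

\begin{theorem}[Exact Integer Bound]\label{thm:exact}
Let $u\in\Z_{\ge0}^k$, and let $\Delta_1,\dots,\Delta_{n-k}$ be integers with $\Delta_t\le k+t$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Over some finite field, there is a $k\times n$ matrix $G$ with $u\in\Lambda(G)$ and $d_t^\perp\ge\Delta_t$ for all $t$.
\item We have $\ex(u)\le n-k$, and there is a pattern of type $u$ and size at most $n$ in which, for all $t$, every subpattern of excess $t$ has size at least $\Delta_t$.
\item Over every large enough finite field of any given characteristic, there is a matrix as in (i) that serves $u$ with pairwise disjoint recovery sets, each used at rate $1$.
\end{enumerate}
The equivalence also holds if the matrices and the pattern are required to be systematic.
\end{theorem}
\begin{proof}
Assume (i). The set $B$ of Proposition~\ref{prop:decomp} always has type $u$, and some outcome has $\wt(B)\le n$. By Lemma~\ref{lem:weight}, we have $\ex(u)\le n-k$, and the weights of the elements of this outcome form a pattern as in (ii). If $G$ is systematic, then $f_i\in B$ whenever $u_i\ge1$, so the pattern can be taken systematic.

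Assume (ii). Choose pairwise disjoint sets $R_{i,a}\subseteq[n]$ of sizes $w_{i,a}$, and let $y_{i,a}$ be their indicator vectors over the prime field. Put
$$\mD:=\Bigl\{\sum_{i,a}c_{i,a}\,y_{i,a} \Bigm| \sum_a c_{i,a}=0\text{ for all } i\Bigr\}.$$
Then $\dim\mD(S)$ is the excess of the subpattern formed by the sets $R_{i,a}\subseteq S$. In particular $\mD$ has no word of weight $1$, and $\dim\mD=\ex(u)\le n-k$. The vectors $y_i:=y_{i,1}$ with $u_i\ge1$ are independent modulo $\mD$. We can thus choose unit vectors $y_i$ for the remaining indices so that $y_1,\dots,y_k$ are independent modulo $\mD$.

Let $G$ be given by Lemma~\ref{lem:project}. Each $y_{i,a}$ lies in $X_i$, so the sets $R_{i,a}$ serve $u$. If $\nu(S)\ge t$, then either $|S|\ge k+t$, or $S$ contains the sets of a subpattern of excess $t$. In both cases $|S|\ge\Delta_t$. If the pattern is systematic, then all $y_i$ are unit vectors, and $G$ is systematic after a permutation of the columns. This proves (iii), which clearly implies (i).
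\end{proof}

\begin{remark}
Both parts of Theorem~\ref{thm:main} are tight in the following sense. Let $t$ divide $\Delta$, with $2t\le\Delta\le k+t$, and let $u\in\{0,1,2\}^k$ have $t\le\ex(u)\le n-k$. Consider the pattern with $w_{i,1}=1$ and $w_{i,2}=\Delta/t-1$. It shows that \eqref{eq:main}, with $\Delta$ in place of $d_t^\perp$, is also sufficient for some systematic matrix with $d_t^\perp\ge\Delta$ to serve $u$.

For part (b), let $n=u_1w$ with $t+1\le u_1\le n-k+1$ and $(t+1)w\le k+t$. The pattern of type $u=u_1e_1$ with all entries $w$ gives a matrix with $d_t^\perp\ge(t+1)w$. For this matrix, $\ex(u)\ge(t+1)n/d_t^\perp-1$.
\end{remark}

For a single object, we obtain an exact bound of Singleton type.

\begin{corollary}
Let $2\le d\le n-k+1$ and $s=n-k+1-d$. Over all finite fields and all generator matrices of $[n,k]$ codes of minimum distance at least $d$, the largest integer rate at which one object can be served is
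$$s+2+\Bigl\lfloor\frac{d-2}{r}\Bigr\rfloor,\qquad\text{where } r=\Bigl\lceil\frac{k+s+1}{s+2}\Bigr\rceil.$$
For systematic matrices, the same formula holds with $r=\lceil(k+s)/(s+1)\rceil$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:defect}, we apply Theorem~\ref{thm:exact} with $\Delta_{s+1}=k+s+1=n-d+2$ and all other $\Delta_t$ zero. For $u_1\ge s+2$, we need $u_1$ positive integers of which the $s+2$ smallest sum to at least $n-d+2$. In the systematic case the smallest must be $1$. In either case the $(s+2)$th smallest is at least $r$. The least possible total is therefore $n-d+2+(u_1-s-2)r$, attained by making the free entries as equal as possible. This total is at most $n$ exactly up to the stated value of $u_1$, and then $u_1-1\le n-k$ holds as well.
\end{proof}

We close this section with a comparison. The outer bounds of \cite{ars,lydesign,ycb} use only that the total load is at most $n$ and that each recovery set carries rate at most $1$. These two constraints cannot give Theorem~\ref{thm:main}, even if the sizes of all minimal recovery sets are known.

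\begin{example}\label{ex:gap}
Let $n=2k\ge16$ and $a=\lceil\sqrt n\,\rceil$. Let $\mD$ be an $[a+2,2]$ MDS code placed on the coordinates $[a]\cup\{k+1,k+2\}$. Lemma~\ref{lem:project} with $y_i=f_i$ gives a systematic matrix with $d^\perp=a+1$ and $d_3^\perp=k+3$. The first object has $a+1$ minimal recovery sets of size $a$. The two constraints above thus allow $\lambda_1=1+(n-1)/a$, which is about $\sqrt n$. Corollary~\ref{cor:linear}, where $c\ge k/3$, gives $\lambda_1<7$ for every $n$.
\end{example}

\section{Bounds for Unknown Popularity}\label{sec:flex}

The code in Theorem~\ref{thm:exact} is designed for one request vector. In practice one does not know which object will become popular. Requiring the region to contain one point for each possibility constrains the hierarchy further.

\subsection{Systematic Matrices}

\begin{definition}
Let $\beta\in[0,1]^k$ and $\tau\ge1$. We call $G$ \textbf{$(\beta,\tau)$-flexible} if, for every $i\in[k]$, replacing the $i$th entry of $\beta$ by $1+\tau$ gives a point of $\Lambda(G)$. We set $\beta_j:=0$ for $k<j\le n$, and
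$$\pi_j:=\frac{1-\beta_j}{\tau},\qquad \Phi_t(z):=\sum_{j=1}^n\bigl(1-(1-z\pi_j)^t\bigr)\quad(0\le z\le1).$$
\end{definition}

\begin{theorem}[Flexible Service Bound]\label{thm:flex}
If $G$ is systematic and $(\beta,\tau)$-flexible, then
$$d_t^\perp-t\le\min\{k,\Phi_t(1)\}\qquad\text{for all } 1\le t\le n-k.$$
This remains true if the term of any one index $i_0\in[k]$ is omitted from $\Phi_t(1)$.
\end{theorem}

For $t=1$, the last statement is \eqref{eq:first} at the point where object $i_0$ is popular.

\begin{proof}
Fix $i\in[k]$, and serve the $i$th point as in Lemma~\ref{lem:direct}. Server $i$ is filled by $f_i$, and each server $j\ne i$ has capacity $1-\beta_j$ left for the other vectors of $X_i$. Choose $x\in X_i\setminus\{f_i\}$ with probability $\alpha_x/\tau$. Then $y=x-f_i$ is a random word of $\mC^\perp$ with
\begin{equation}\label{eq:word}
y_i\ne0,\qquad\Pr[y_j\ne0]\le\pi_j\quad\text{for } j\ne i.
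\end{equation}

Let $\Phi$ be $\Phi_t(1)$ without the term $i_0$. By Lemma~\ref{lem:defect}, it suffices to prove $d_t^\perp-t\le\Phi$ when $\Phi<k$. For $0\le a\le t$, and with $0^0=1$, define
$$P_a(S):=|S|-a+\sum_{j\notin S}\bigl(1-(1-\pi_j)^{t-a}\bigr).$$
Let $a<t$ and $i\in[k]\setminus S$, and put $S'=S\cup\sigma(y)$ with $y$ as in \eqref{eq:word}. Then $\nu(S')\ge\nu(S)+1$. Each $j\notin S\cup\{i\}$ stays outside $S'$ with probability at least $1-\pi_j$, so
\begin{equation}\label{eq:potential}
\Ex[P_{a+1}(S')]\le|S|-a+\sum_{j\notin S\cup\{i\}}\bigl(1-(1-\pi_j)^{t-a}\bigr)\le P_a(S).
\end{equation}

We construct sets $S_1,\dots,S_t$ with $\nu(S_a)\ge a$ and $P_a(S_a)\le\Phi$. The set $S_1$ exists by the first inequality in \eqref{eq:potential}, with $S=\emptyset$, $a=0$, and $i=i_0$. Given $S_a$ with $a<t$, its columns have rank at most $|S_a|-a\le\Phi<k$. So some $i\in[k]$ is outside $S_a$, and \eqref{eq:potential} yields $S_{a+1}$. Finally, $d_t^\perp-t\le|S_t|-t=P_t(S_t)\le\Phi$.
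\end{proof}

To match this bound we use generic parity checks with given supports. For sets $A_a$ and an index set $J$, we write $A_J=\bigcup_{a\in J}A_a$.

\begin{lemma}\label{lem:generic}
Let $M\le n-k$, and let $A_1,\dots,A_M\subseteq[n]$ satisfy $k+a\in A_a$. Let $0<T_1\le T_2\le\cdots$ be reals with $|A_J|\ge|J|+T_{|J|}$ for all nonempty $J\subseteq[M]$. Over every large enough field there is a systematic $G$ such that each $A_a$ is the support of a word of $\mC^\perp$, and $d_t^\perp-t\ge\min\{k,T_t\}$ for all $t$.
\end{lemma}
\begin{proof}
Put $A_a=[n]$ for $M<a\le n-k$. Let $H$ be the $(n-k)\times n$ matrix with distinct indeterminates at the positions $(a,j)$ with $j\in A_a$, and zeros elsewhere. Over a large field, we can specialize $H$ so that all nonzero minors stay nonzero. The last $n-k$ columns then form an invertible matrix, since its diagonal consisted of indeterminates. So $H$ is a parity-check matrix of a code with a systematic generator matrix.

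The rank of a submatrix of $H$ is the size of a largest matching among its nonzero entries. K\H{o}nig's theorem, applied to the columns outside $S$, gives
$$\nu(S)=\max_{J\subseteq[n-k]}\bigl(|J|-|A_J\setminus S|\bigr).$$
If $\nu(S)\ge t$, then a maximizing $J$ has $|J|\ge t$ and $|S|-t\ge|A_J|-|J|$. The right-hand side is at least $T_t$ if $J\subseteq[M]$, and at least $k$ otherwise. The case $t=1$ shows that $G$ has no zero column.
\end{proof}

\begin{theorem}\label{thm:flexsharp}
For every $0<\eps\le1/2$ there is a constant $C=C(\eps)$ with the following property. Let $\beta\in[0,1-\eps]^k$, $\tau\ge1$, and $n-k\ge C\tau^2\ln n$. Over every large enough field there is a systematic $(\beta,\tau)$-flexible matrix with
$$d_t^\perp-t\ge\min\{k,\Phi_t(1-\eps)\}\qquad\text{for all } 1\le t\le n-k.$$
\end{theorem}
\begin{proof}
Note that $\eps/\tau\le\pi_j\le1/\tau$. Put $\pi_j'=(1-\eps/2)\pi_j$ and $M=\lceil C_1\tau^2\ln n\rceil$. We choose $C_1$ large in terms of $\eps$, and then $C$ large in terms of $\eps$ and $C_1$; in particular $M\le n-k$. Form random sets $U_1,\dots,U_M$ by putting each $j$ in each $U_a$ independently with probability $\pi_j'$. Let $A_a=U_a\cup\{k+a\}$.

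\emph{Service.} For $i\in[k]$ and $j\ne i$, let $N_i$ count the sets $A_a$ that contain $i$, and let $N_{ij}$ count those that contain $i$ and $j$. Then $N_i$ is binomial with mean $M\pi_i'$, and $N_{ij}$ exceeds a binomial variable of mean $M\pi_i'\pi_j'$ by at most $1$. These means are at least $C_1\eps^2(\ln n)/4$. By Chernoff's inequality and a union bound, with probability above $1/2$ we have
$$N_i\ge(1-\eps/4)M\pi_i',\qquad N_{ij}\le(1+\eps/4)M\pi_i'\pi_j'$$
for all $i,j$, and hence $N_{ij}\le\pi_jN_i$.

Suppose that this holds and that each $A_a$ supports a dual word. Given $i$, assign rate $1$ to $\{i\}$, rate $\beta_j$ to $\{j\}$ for $j\in[k]\setminus\{i\}$, and rate $\tau/N_i$ to each recovery set $A_a\setminus\{i\}$ with $i\in A_a$. The load of a server $j\ne i$ is at most $\beta_j+\tau\pi_j=1$. So the matrix is $(\beta,\tau)$-flexible.

\emph{Hierarchy.} Put $T_t=\min\{\Phi_t(1-\eps),\max\{k,n/2\}\}$, which is positive and non-decreasing in $t$. By Lemma~\ref{lem:generic}, it remains to show that, with probability above $1/2$,
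\begin{equation}\label{eq:expand}
|U_J|\ge|J|+T_{|J|}\qquad\text{for all nonempty } J\subseteq[M].
\end{equation}

Fix $J$ of size $t$. Write $\Phi=\Phi_t(1-\eps)$, $T=T_t$, and $m=\min\{T,n-T\}$. Let
$$a_j=1-(1-(1-\eps)\pi_j)^t,\qquad b_j=1-(1-\pi_j')^t.$$
Then $\sum_ja_j=\Phi$, and $|U_J|$ is a sum of independent indicators with means $b_j$. Bernoulli's inequality with exponent $(1-\eps/2)/(1-\eps)\ge1+\eps/2$ gives
$$1-b_j\le(1-a_j)^{1+\eps/2}\le(1-a_j)(1-\eps a_j/2).$$
Moreover, $a_j$ is a concave increasing function of $\pi_j$ that vanishes at $0$. As $\pi_j\ge\eps\max_l\pi_l$, we get $a_j\ge\eps\max_la_l\ge\eps\Phi/n$. Therefore
$$\Ex\,|U_J|\ge\Phi+\frac{\eps^2}{2}\cdot\frac{\Phi(n-\Phi)}{n}\ge T+\frac{\eps^2}{2}\cdot\frac{T(n-T)}{n}\ge T+\frac{\eps^2m}{4},$$
where the middle step holds because the expression is increasing in $\Phi\in[0,n]$. Apply Chernoff's inequality to the lower tail of $|U_J|$ if $m=T$, and to the upper tail of $n-|U_J|$ otherwise. For some $c=c(\eps)>0$, we obtain
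$$\Pr\bigl[\,|U_J|<T+\eps^2m/8\,\bigr]\le\exp(-cm).$$

Next, $\Phi\ge n(1-\exp(-\eps t/(2\tau)))$ and $n-T\ge(n-k)/2$. Putting $L=\min\{M,t\ln n\}$, we deduce that
$$m\ge\frac{n-k}{2}\min\Bigl\{1,\frac{\eps t}{2\tau}\Bigr\}\ge KL,\qquad K:=\min\Bigl\{\frac{C}{2(C_1+1)},\frac{C\eps}{4}\Bigr\}.$$
We have $L\ge t$ and $\binom Mt\le\exp(L)$. For $C$ large, $\eps^2m/8\ge t$ and $cK\ge3$. So \eqref{eq:expand} fails with probability at most $\sum_{t\ge1}\exp(-2t)<1/2$.
\end{proof}

\subsection{Arbitrary Matrices}

We now drop the systematic assumption and take the background load to be zero.

\begin{notation}
Let $\theta(G)$ be the largest $\theta$ with $\theta e_i\in\Lambda(G)$ for all $i\in[k]$. This is the size of the largest standard simplex in $\Lambda(G)$, a parameter studied in \cite{polytope}. For $0\le s<n-k$, let $\Theta(n,k,s)$ be the supremum of $\theta(G)$ over all finite fields and all $k\times n$ matrices with Singleton defect at most $s$. Let $\Theta_\sys(n,k,s)$ be the same supremum over systematic matrices.
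\end{notation}

\begin{theorem}\label{thm:nonsys}
Let $b,h\ge1$ be integers, and let $b+1\le\theta\le\theta(G)$. Then
$$\min\{k,d_t^\perp\}\le n\Bigl(1-\Bigl(1-\frac{b+1}{\theta}\Bigr)^{h}\Bigr)\qquad\text{for all } 1\le t\le\min\{bh,n-k\}.$$
\end{theorem}
\begin{proof}
Let $S\subseteq[n]$ have $|S|<k$. Some $e_i$ is outside the span of the columns indexed by $S$. Hence the restriction $v_x$ of any $x\in X_i$ to the complement of $S$ is nonzero. Let $\alpha$ serve $\theta e_i$, and apply Lemma~\ref{lem:round} to these restrictions, with rates $(b+1)\alpha_x/\theta$ and $\mL=\{X_i\}$. Some outcome consists of vectors $x_0,\dots,x_b\in X_i$ whose restrictions are independent and have total weight at most $(b+1)(n-|S|)/\theta$.

Let $S'$ be the union of $S$ and their supports. The words $x_a-x_0$, for $a\in[b]$, lie in $\mC^\perp(S')$ and are independent modulo $\mC^\perp(S)$. Thus
$$\nu(S')\ge\nu(S)+b,\qquad n-|S'|\ge\Bigl(1-\frac{b+1}{\theta}\Bigr)(n-|S|).$$
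Start from $S=\emptyset$ and repeat this step $h$ times, stopping early if $|S|\ge k$. The final set has at most the stated size, and it satisfies $|S|\ge k$ or $\nu(S)\ge t$.
\end{proof}

\begin{corollary}[Defect versus Service Rate]\label{cor:tradeoff}
Let $0\le s<n-k$ and
$$\tau_0:=\Bigl(1-(1-k/n)^{1/(s+1)}\Bigr)^{-1}.$$
\begin{enumerate}[label=(\alph*)]
\item We have $\Theta_\sys(n,k,s)\le1+\tau_0$. If $0<\eps\le1/2$ and $n-k\ge C(\eps)\tau_0^2\ln n$, then also $\Theta_\sys(n,k,s)\ge1+(1-\eps)\tau_0$.
\item If $k/n\to\rho\in(0,1)$, $s\to\infty$, and $s=o(\sqrt{n/\ln n})$, then both $\Theta(n,k,s)$ and $\Theta_\sys(n,k,s)$ are equal to
$$(1+o(1))\,\frac{s}{\ln\frac{1}{1-\rho}}.$$
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:defect}, the defect is at most $s$ if and only if $d_t^\perp-t=k$ for $t=s+1$.

(a) Take $\beta=0$. Then $\Phi_t(z)\ge k$ if and only if $\tau\le z\tau_0$. As $\tau_0\ge1$, the upper bound follows from Theorem~\ref{thm:flex}. The lower bound follows from Theorem~\ref{thm:flexsharp} with $\tau=(1-\eps)\tau_0$, if this number is at least $1$. Otherwise it follows from the fact that a systematic MDS matrix has $\theta(G)\ge2$.

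(b) Let $\ell=-\ln(1-k/n)$. Then $\tau_0=(1+o(1))s/\ell$, so (a) gives the lower bound. For the upper bound, let $b=\lceil\sqrt s\,\rceil$ and $h=\lceil(s+1)/b\rceil$. We claim that
$$\theta(G)\le\frac{b+1}{1-\exp(-\ell/h)}\le(b+1)\Bigl(\frac h\ell+1\Bigr)=(1+o(1))\,\frac s\ell.$$
The first inequality is trivial if $\theta(G)<b+1$, and follows from Theorem~\ref{thm:nonsys} otherwise. The second follows from $\exp(x)\ge1+x$.
\end{proof}

In the range of part (b), systematic matrices are thus asymptotically optimal. For fixed defect they need not be. By part (a), a systematic matrix of defect at most $s<n-k$ has $k/n\le1-(1/2)^{s+1}$ if $\theta(G)\ge3$, and $k/n\le1-(2/3)^{s+1}$ if $\theta(G)\ge4$. We now find the exact thresholds for arbitrary matrices in these two cases, and they are larger. The construction uses parallel flats as recovery sets, as in Reed's decoder \cite{reed}. It evaluates polynomials at random points, an idea familiar from \cite{asw}.

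\begin{proposition}
Fix $s\ge0$, and let $(\theta,p)$ be $(3,3)$ or $(4,2)$. If $G$ has defect at most $s<n-k$ and $\theta(G)\ge\theta$, then $k/n\le1-p^{-(s+1)}$. Conversely, fix $\rho<1-p^{-(s+1)}$. For all large $n$ and all $2\le k\le\rho n$, such a matrix exists over a large field of characteristic $p$.
\end{proposition}
\begin{proof}
Let $t=s+1$. The bound is Theorem~\ref{thm:nonsys} with $b=1$ and $h=t$, since $1-2/\theta=1/p$.

For the converse, fix $0<\eta<1/4$ with $\rho+p^{-t}+2\eta\le1$. Let $m=\lceil n^{2/3}\rceil$, and choose $Q_1,\dots,Q_n\in\F_p^m$ uniformly and independently. With probability tending to $1$, the following two properties hold.
\begin{itemize}[leftmargin=*]
\item \emph{Every flat of codimension $c\le t$ contains at most $(p^{-c}+\eta)n$ of the points.} This follows from Hoeffding's inequality, since there are only $\exp(O(m))$ such flats.
\item \emph{Evaluation at the points maps the polynomials of degree at most $2$ onto $\F_p^n$.} To see this, form $g\ge n^{1/6}/3$ disjoint blocks of $\lceil2\sqrt n\,\rceil$ variables. The products of two distinct variables of a block span a space of dimension at least $n$. Given $Q_1,\dots,Q_{j-1}$, each of these spaces contains a nonzero polynomial vanishing at those points. These $g$ polynomials are nonzero at $Q_j$ independently, each with probability at least $1/4$. So, except with probability at most $n(3/4)^g$, for every $j$ some polynomial vanishes at the earlier points and not at $Q_j$. Their evaluations form a basis.
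\end{itemize}

Fix such points, and let $\mD$ consist of the evaluations of the affine functions. By the first property, $\mD$ has no word of weight $1$. The common zero set of $t$ independent affine functions is empty or a flat of codimension $t$. Hence every $t$-dimensional subcode of $\mD$ has support of size at least $(\rho+\eta)n\ge k+t$.

Consider the hyperplanes if $p=3$, and the flats of codimension $2$ if $p=2$. Each parallel class consists of $\theta$ disjoint flats. Their indicator functions are $1-(\psi-c)^2$, respectively $(\psi+c)(\psi'+c')$, for fixed linear forms $\psi,\psi'$ and varying constants $c,c'$. Within a class they agree modulo affine functions. Over all classes, they span the polynomials of degree at most $2$ modulo affine functions.

By the second property, their evaluations span $\F_p^n/\mD$, which has dimension at least $n-m-1\ge k$. Choose $k$ of these evaluations $y_1,\dots,y_k$ that are independent modulo $\mD$, and apply Lemma~\ref{lem:project}. Every object has $\theta$ disjoint recovery sets, and $d_t^\perp=k+t$. By Lemma~\ref{lem:defect}, the defect is at most $s$.
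\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

The First Dual Distance Bound is the first member of a family of inequalities, one for each generalized weight of the dual code. The decomposition behind them settles which integer request vectors are compatible with lower bounds on the hierarchy over large fields. This is a statement about the best code for each request vector. The region of a particular code can be smaller than our bounds.

Three questions remain open. We do not have an exact criterion at non-integer points. We do not know whether Corollary~\ref{cor:tradeoff}(b) persists for defects of order $\sqrt{n/\ln n}$ and beyond. Finally, we have not tried to control the field size, and over a fixed field stronger bounds may hold.

\bigskip

\end{document}
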